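\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The exact complexity of decentralised monotone inclusions with heterogeneous agents on arbitrary networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $N$ agents seeking a zero of $\sum_i(A_i+B_i)$, where $A_i+B_i$ is maximally monotone, $B_i$ is $L_i$-Lipschitz continuous, and agent $i$ can evaluate $B_i$ and resolvents of $A_i$. We determine exactly the smallest worst-case error achievable on any prescribed finite schedule of computation and communication, including directed, time-varying and asynchronous ones. This error is the value of an explicit semidefinite programme. It is approached arbitrarily closely by a forward-reflected-backward iteration with precomputed heterogeneous step sizes, and neither adaptivity nor randomisation improves on it. On every fixed connected graph, the optimal restricted gap after $T$ rounds is asymptotic to $(\sigma R+R^2\sum_iL_i)/T$, where $R$ bounds the norm of a solution and the network constant $\sigma$ does not involve the $L_i$. The purely local parameters $\alpha_i=1/(2L_i)$ suffice to attain this leading constant.
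\end{abstract}

\section{Introduction}\label{sec:intro}
We study $N$ agents who work in a common real Hilbert space $\Hs$ and must jointly solve the inclusion
\begin{equation}\label{eq:problem}
0\in\sum_{i=1}^N(A_i+B_i)(z).
\end{equation}
Only agent $i$ has access to the set-valued operator $A_i$, through its resolvents, and to the $L_i$-Lipschitz continuous operator $B_i$, through forward evaluations. As in \cite{tseng,nnt}, we assume that each sum $A_i+B_i$ is maximally monotone. This holds when $A_i$ is maximally monotone and $B_i$ is monotone, and so covers decentralised convex-concave min-max problems.

Several algorithms for \eqref{eq:problem} are built on the \emph{forward-reflected-backward} step \cite{frb}
\begin{equation}\label{eq:frb}
x^{k}=J_{\alpha A}\big(x^{k-1}-\alpha(2B(x^{k-1})-B(x^{k-2}))\big).
\end{equation}
Malitsky and Tam \cite{mt} obtained a decentralised version whose common step size depends on $\max_iL_i$ and on the spectrum of a mixing matrix. Tam, Timms and Zhang \cite{ttz} removed both dependencies by letting agent $i$ take any $\alpha_i<1/(8L_i)$. Nguyen-Trung, Necoara and Tran-Dinh \cite{nnt} then gave accelerated methods with such step sizes, together with $O(1/k)$ bounds on a restricted gap function. These results concern particular algorithms, and they leave three questions open.
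\begin{enumerate}
\item \emph{What is the best possible performance on a given network?} The lower bounds of Scaman et al.\ \cite{scaman} for nonsmooth minimisation, and their counterparts for variational inequalities \cite{kovalevvi} and time-varying graphs \cite{kovalevtv}, exhibit one hard network for each value of the spectral gap. They do not determine the complexity on other networks.
\item \emph{Is anything lost by choosing step sizes locally?} A designer who knows the graph and all of the $L_i$ might do better by tuning them against each other.
\item \emph{Is the reflected step the right way to use $B_i$?} An algorithm could instead store all past operator values, evaluate many points in parallel, or choose its coefficients adaptively.
\end{enumerate}

In this work, we answer these questions in the worst-case sense. A network is described by a \emph{schedule}: a partial order $\preceq$ which records, for the $k$th step $e=(i,k)$ of agent $i$, the steps whose results can reach it. Our main result (Theorems~\ref{thm:main} and~\ref{thm:random}) states that, for every schedule, the minimax error \emph{equals} the value of the semidefinite programme \eqref{eq:sdp}. The error is the restricted gap for monotone problems, and the distance to the solution for strongly monotone ones. The dual variables of the programme are the coefficients of the iteration
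\begin{equation}\label{eq:iteration}
0\in\lambda_i^k\big(A_i(x_i^k)+B_i(x_i^{k-1})\big)+\lambda_i^{k-1}\big(B_i(x_i^{k-1})-B_i(x_i^{k-2})\big)+\sum_{f\preceq e}h_{ef}x_f,
\end{equation}
which comes arbitrarily close to the minimax error using one forward and one backward evaluation per step.

For $T$ synchronous rounds on a connected graph $G$, we evaluate the programme up to a shift in $T$ that does not grow with $T$ (Theorem~\ref{thm:graph}). The minimax gap is
\begin{equation}\label{eq:headline}
\frac{\sigma(G,M)\,R+R^2\sum_{i}L_i}{T+O(1)},
\end{equation}
where $R$ and $M=(M_1,\dots,M_N)$ bound the primal and dual variables. The costs of the network and of the forward evaluations therefore add, and the second is attained by the local choice $\alpha_i=1/(2L_i)$. The constant $\sigma$ can be polynomially smaller than the spectral bound of \cite{scaman}, whichever mixing matrix is used. On trees, \eqref{eq:headline} is attained by a closed-form iteration. If $A_i$ and $B_i$ are required to be monotone separately, as in \cite{ttz}, our results determine the minimax gap within a factor of two on every schedule, and in \eqref{eq:headline} this factor affects only the second term (Remark~\ref{rem:separate}).

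Exact complexities are known for some single-agent problems, such as smooth convex minimisation \cite{drori} and fixed-point problems \cite{parkryu}. Our passage from a semidefinite programme with orthogonality constraints to a method with fixed coefficients follows an idea of Drori and Taylor \cite{droritaylor}. In the decentralised setting, semidefinite programmes have been used to analyse given algorithms \cite{colla}, and Tyurin \cite{tyurin} obtained graph-specific orders of complexity for stochastic minimisation under bandwidth constraints. We know of no earlier exact complexity result for \eqref{eq:problem}. The main new tool is an extension theorem for monotone operators along a chain of subspaces (Lemma~\ref{lem:extension}). It shows that the error term in the analysis of \eqref{eq:frb} is precisely what an adversary can realise.

Section~\ref{sec:prelim} sets up the model and proves two general lemmas. Section~\ref{sec:main} proves the main result for black-box methods, and Section~\ref{sec:random} extends the lower bound to arbitrary randomised methods. Section~\ref{sec:graph} treats fixed graphs, Section~\ref{sec:tree} gives the closed-form algorithm, and Section~\ref{sec:conclusion} lists what remains open.

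\section{Notation and preliminaries}\label{sec:prelim}
We write $J_A=(I+A)^{-1}$, $\mathbf v=(v_1,\dots,v_N)$, and $\Pi_C$ and $N_C$ for the projector onto, and the normal cone of, a closed convex set $C$. We use the following standard facts \cite{bc}. A monotone operator $A$ is maximal if and only if $I+A$ is surjective (Minty's theorem). Adding a monotone Lipschitz continuous operator preserves maximal monotonicity. A maximally monotone operator which is strongly monotone has a single-valued inverse with full domain.

\subsection{Operators and errors}
Fix constants $L_i,\mu_i\ge0$ and $M_i,R>0$. A \emph{test pair} is a pair $(u,\mathbf v)$ with $\|u\|\le R$, $v_i\in(A_i+B_i)(u)$ and $\|v_i\|\le M_i$ for all $i$.

\begin{definition}
An instance of \eqref{eq:problem} is \emph{admissible} if each $B_i$ is $L_i$-Lipschitz continuous, each $A_i+B_i-\mu_iI$ is maximally monotone, and some test pair satisfies $\sum_iv_i=0$.
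\end{definition}

For $\rho>L_i-\mu_i$, the \emph{backward step} $(\rho I+A_i)^{-1}$ is single-valued with full domain, because
\[
\rho I+A_i=(A_i+B_i-\mu_iI)+(L_iI-B_i)+(\rho+\mu_i-L_i)I.
\]
When $\rho>0$, which is automatic if $\mu_i\le L_i$, this step is the resolvent evaluation $J_{A_i/\rho}(\cdot/\rho)$.

In the \emph{monotone case} $\mu_1=\dots=\mu_N=0$, the error $\E(x)$ is the restricted gap (cf.\ \cite{nesterov,nnt}), namely the supremum of $\ip{\sum_iv_i}{x-u}$ over all test pairs. Otherwise we are in the \emph{strongly monotone case}, and $\E(x)$ is the distance from $x$ to the unique solution. To treat the two together, let $\mathcal Q$ be the set of $(u,\mathbf v,w)$ such that $\|u\|\le R$, $\|v_i\|\le M_i$ for all $i$, and
\[
w=\textstyle\sum_iv_i\quad\text{(monotone case)},\qquad \textstyle\sum_iv_i=0,\ \ \|w\|\le1\quad\text{(strongly monotone case)}.
\]
In both cases,
\begin{equation}\label{eq:error}
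\E(x)=\sup\big\{\ip{w}{x-u}\ \big|\ (u,\mathbf v,w)\in\mathcal Q,\ v_i\in(A_i+B_i)(u)\ \forall i\big\}.
\end{equation}

\subsection{Schedules and black-box methods}
\begin{definition}
A \emph{schedule} is a set of steps $\Sc=\{(i,k)\mid 1\le i\le N,\ 1\le k\le n_i\}$, where $n_i\ge1$, together with a partial order $\preceq$ such that $(i,k)\prec(i,k+1)$.
\end{definition}

The relation $f\preceq e$ means that whatever is known at step $f$ can be delivered by step $e$, as in the graph oracle model of \cite{graphoracle}. Any prescribed sequence of directed graphs, delays and agent activations defines a schedule. If $e=(i,k)$, we use the indices in $x_e$ and $x_i^k$ interchangeably.

At step $(i,k)$, agent $i$ receives its messages and the values of $B_i$ at the points it selected at its previous step. It then performs backward steps and selects new points. The following definition adapts the black-box procedures of \cite{scaman} to this setting.

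\begin{definition}\label{def:blackbox}
Set $\mathcal M_i^0=\{0\}$, and let $(\mathcal M_e)_{e\in\Sc}$ be the smallest family of closed subspaces such that
\begin{equation}\label{eq:closure}
\mathcal M_f\subseteq\mathcal M_e\ \ (f\preceq e),\qquad B_i(\mathcal M_i^{k-1})\subseteq\mathcal M_i^k,\qquad(\rho I+A_i)^{-1}(\mathcal M_i^k)\subseteq\mathcal M_i^k\ \ (\rho>L_i-\mu_i).
\end{equation}
A method is \emph{black-box} if its output always lies in the closed span of $\bigcup_e\mathcal M_e$.
\end{definition}

This places no limit on memory, on message sizes, on the number of evaluations in a step, or on how coefficients are chosen.

\subsection{Monotone extension and duality}
The first lemma is a nonlinear, monotone analogue of Lance's interpolation theorem for nest algebras \cite{lance}. Its proof adapts the classical extension argument for monotone sets \cite{minty}.

\begin{lemma}\label{lem:extension}
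Let $\K^1\subseteq\dots\subseteq\K^n$ be finite-dimensional subspaces of $\Hs$, and let $Z\subset\Hs\times\Hs$ be a nonempty finite monotone set such that
\begin{equation}\label{eq:tail}
\ip{q}{p-\Pi_{\K^k}p}\ge0\qquad\forall(p,q)\in\operatorname{conv}Z,\quad k=1,\dots,n.
\end{equation}
Then there is a maximally monotone $C:\Hs\rightrightarrows\Hs$ whose graph contains $Z$ and which has the following property. If $D$ is a strongly monotone bounded linear operator with $D\K^k\subseteq\K^k$, then $(C+D)^{-1}(\K^k)\subseteq\K^k$.
\end{lemma}

\begin{proof}
Set $\Gamma_0=\varnothing$. For $k=1,\dots,n$, use Zorn's lemma to choose $\Gamma_k$ maximal among the sets for which $\Gamma_{k-1}\subseteq\Gamma_k\subseteq\K^k\times\K^k$ and $\Gamma_k\cup Z$ is monotone. Fix $z\in\K^k$. We claim that some $x\in\K^k$ satisfies
\begin{equation}\label{eq:related}
\ip{q-(z-x)}{p-x}\ge0\qquad\forall(p,q)\in\Gamma_k\cup Z.
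\end{equation}
Each inequality defines a compact subset of $\K^k$, so it suffices to consider finitely many pairs $(p_j,q_j)$. For a probability vector $(t_j)$, let $(\bar p,\bar q)=\sum_jt_j(p_j,q_j)$. Then
\[
\sum_jt_j\ip{q_j-z+x}{p_j-x}=\frac12\sum_{j,l}t_jt_l\ip{q_j-q_l}{p_j-p_l}+\ip{\bar q-z+x}{\bar p-x}.
\]
The double sum is nonnegative. At $x=\Pi_{\K^k}\bar p$, the last term is $\ip{\bar q-\Pi_{\K^k}\bar q}{\bar p-\Pi_{\K^k}\bar p}$. Pairs in $\Gamma_k$ do not contribute to either factor, so this term is nonnegative by \eqref{eq:tail}. The left-hand side is linear in $(t_j)$ and concave in $x$. The minimax theorem, with $x$ ranging over $\Pi_{\K^k}(\operatorname{conv}\{p_j\})$, now proves the claim.

By \eqref{eq:related} and maximality, $(x,z-x)\in\Gamma_k$. Minty's theorem shows that $\Gamma_k$ is the graph of a maximally monotone operator $C_k$ on $\K^k$. Let $C$ be any maximally monotone extension of $\Gamma_n\cup Z$. For $z\in\K^k$, the inclusion $z\in(C_k+D)(x)$ has a solution in $\K^k$, and this must be the unique solution of $z\in(C+D)(x)$.
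\end{proof}

The second lemma is a standard form of Lagrangian duality.

\begin{lemma}\label{lem:duality}
Let $\mathcal G$ be a closed convex subset of a Euclidean space, and let $\varphi:\mathcal G\to\mathbb R$ be continuous and concave with compact superlevel sets. Let $c$ be a vector of continuous convex functions on $\mathcal G$, and let $\ell$ be a linear map. If $\max\{\varphi\mid c\le0,\ \ell=0\}$ is feasible with value less than $\kappa$, then there are vectors $\lambda\ge0$ and $h$ such that $\varphi\le\kappa+\lambda^\top c+h^\top\ell$ on $\mathcal G$.
\end{lemma}

\begin{proof}
The function $p(a,b)=\sup\{\varphi\mid c\le a,\ \ell=b\}$ is concave, bounded above, finite at the origin and, by compactness, upper semicontinuous. It is therefore the infimum of its affine majorants, and so has a majorant $\kappa+\lambda^\top a+h^\top b$. Since $p$ is nondecreasing in $a$, we have $\lambda\ge0$. Take $(a,b)$ to be the value of $(c,\ell)$ at a point of $\mathcal G$.
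\end{proof}

\section{An optimal forward-backward-type algorithm}\label{sec:main}
Algorithm~\ref{alg:main} is iteration \eqref{eq:iteration} in explicit form.

\begin{algo}[Forward-reflected-backward splitting on a schedule]\label{alg:main}
Choose $\lambda_e>0$, $\pi_e\in\mathbb R$ and $h_{ef}\in\mathbb R$, for $f\preceq e$, such that $\rho_e=h_{ee}/\lambda_e>L_i-\mu_i$ for all $e=(i,k)$. Set $x_i^{-1}=x_i^0=0$ and $\lambda_i^0=0$. At step $e=(i,k)$, agent $i$ computes
\[
x_i^k=(\rho_eI+A_i)^{-1}\Big(-B_i(x_i^{k-1})-\frac{\lambda_i^{k-1}}{\lambda_i^k}\big(B_i(x_i^{k-1})-B_i(x_i^{k-2})\big)-\frac1{\lambda_i^k}\sum_{f\prec e}h_{ef}x_f\Big).
\]
The output is $\hat x=\sum_e\pi_ex_e$.
\end{algo}

By induction, $x_e\in\mathcal M_e$, so this is a black-box method. Given any vectors $u$, $\mathbf v$ and $(x_e)_{e\in\Sc}$, we adopt the conventions $x_i^0=0$ and $x_i^{n_i+1}=u$, and define
\begin{equation}\label{eq:c}
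\xi_i^k=x_i^k-x_i^{k-1},\qquad c_i^k=\ip{v_i}{x_i^k-u}+\mu_i\|x_i^k-u\|^2-L_i\|\xi_i^k\|\,\|\xi_i^{k+1}\|.
\end{equation}

\begin{lemma}\label{lem:local}
Apply Algorithm~\ref{alg:main} to an admissible instance, and write $H_e=\sum_{f\preceq e}h_{ef}x_f$. If $v_i\in(A_i+B_i)(u)$, then
\[
\sum_{k=1}^{n_i}\big(\lambda_i^kc_i^k+\ip{H_i^k}{x_i^k-u}\big)\le0.
\]
\end{lemma}

\begin{proof}
Drop the index $i$ and let $D^k=B(x^k)-B(x^{k-1})$, so that $D^0=0$. By \eqref{eq:iteration}, some $t^k\in(A+B)(x^k)$ satisfies $\lambda^kt^k+H^k=\lambda^kD^k-\lambda^{k-1}D^{k-1}$. Summation by parts, with $x^{n+1}=u$, gives
\[
\sum_{k=1}^n\ip{\lambda^kt^k+H^k}{x^k-u}=\sum_{k=1}^n\lambda^k\ip{D^k}{x^k-x^{k+1}}\le\sum_{k=1}^n\lambda^kL\|\xi^k\|\,\|\xi^{k+1}\|.
\]
Since $A+B-\mu I$ is monotone, $\ip{v}{x^k-u}+\mu\|x^k-u\|^2\le\ip{t^k}{x^k-u}$, and the result follows.
\end{proof}

Let $\vartheta(\Sc)$ denote the value of the following problem in the vectors $u$, $\mathbf v$, $w$ and $(x_e)_{e\in\Sc}$:
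\begin{subequations}\label{eq:sdp}
\begin{align}
\text{maximise}\quad-\ip{w}{u}\quad\text{s.t.}\quad&(u,\mathbf v,w)\in\mathcal Q,\label{eq:sdpa}\\
&\ip{x_f}{x_e-u}=0&&\forall f\preceq e,\label{eq:sdpb}\\
&\ip{w}{x_e}=0&&\forall e\in\Sc,\label{eq:sdpc}\\
&c_e\le0&&\forall e\in\Sc.\label{eq:sdpd}
\end{align}
\end{subequations}
The problem depends only on the Gram matrix of these $|\Sc|+N+2$ vectors. The objective and constraints are linear in this matrix, except that $c_e$ is a linear function minus the geometric mean of two nonnegative linear functions. Thus $c_e$ is convex, and \eqref{eq:sdp} becomes a semidefinite programme after adding one $2\times2$ block per step.

Put $\K_e=\operatorname{span}\{x_f\mid f\preceq e\}$ and $\K_i^0=\{0\}$. Constraint \eqref{eq:sdpb} says that $x_e=\Pi_{\K_e}u$. It follows that
\begin{equation}\label{eq:geometry}
\|x_e\|\le\|u\|,\qquad\xi_i^k\in\K_i^k\ \ (k\le n_i),\qquad\xi_i^k\perp\K_i^{k-1}\ \ (k\le n_i+1).
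\end{equation}
The feasible Gram matrices therefore form a compact set. It contains zero, so the maximum is attained.

\begin{theorem}\label{thm:main}
For every schedule $\Sc$, the following statements hold.
\begin{enumerate}[(i)]
\item For every $\kappa>\vartheta(\Sc)$, the coefficients of Algorithm~\ref{alg:main} can be chosen so that $\E(\hat x)\le\kappa$ on all admissible instances.
\item If $\dim\Hs\ge|\Sc|+N+2$, there is an admissible instance on which every black-box method has error at least $\vartheta(\Sc)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\mathcal G$ be the set of Gram matrices satisfying \eqref{eq:sdpa}. For $\eta>0$, consider the concave function
\[
\varphi=-\ip{w}{u}-\eta\sum_e\ip{x_e}{x_e-u}+\eta^2\sum_e\big(\|x_e\|^2-c_e\big).
\]
On $\mathcal G$ we have $|c_e|=O(1+\sum_f\|x_f\|^2)$, so $\varphi$ has compact superlevel sets when $\eta$ is small. On the feasible set of \eqref{eq:sdp}, $\varphi\le\vartheta(\Sc)+O(\eta^2)$, which is less than $\kappa$ when $\eta$ is small. Apply Lemma~\ref{lem:duality} with the constraints \eqref{eq:sdpb}--\eqref{eq:sdpd}, and absorb the terms $\eta\ip{x_e}{x_e-u}$ and $\eta^2c_e$ into the multipliers. This yields $\lambda_e\ge\eta^2$, $h_{ef}$ and $\pi_e$ such that
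\begin{equation}\label{eq:certificate}
\Big\langle w,\sum_e\pi_ex_e-u\Big\rangle+\eta^2\sum_e\|x_e\|^2\le\kappa+\sum_e\lambda_ec_e+\sum_{f\preceq e}h_{ef}\ip{x_f}{x_e-u}
\end{equation}
for all $(u,\mathbf v,w)\in\mathcal Q$ and all $(x_e)$.

Set every vector to zero except one $x_e$, where $e=(i,k)$. Then $c_e=(\mu_i-L_i)\|x_e\|^2$, and $c_f=0$ for $f\ne e$. Letting $\|x_e\|\to\infty$ in \eqref{eq:certificate} gives $h_{ee}\ge\lambda_e(L_i-\mu_i)+\eta^2$. The coefficients are therefore valid in Algorithm~\ref{alg:main}. For its iterates and any $(u,\mathbf v,w)$ occurring in \eqref{eq:error}, Lemma~\ref{lem:local} shows that the right-hand side of \eqref{eq:certificate} is at most $\kappa$. Hence $\E(\hat x)\le\kappa$.

(ii) Realise a maximiser of \eqref{eq:sdp} in $\Hs$. Let $\hat\xi_i^k=\xi_i^k/\|\xi_i^k\|$, with $\hat\xi_i^k=0$ if $\xi_i^k=0$. For fixed $i$, these vectors are mutually orthogonal by \eqref{eq:geometry}. Define the shift
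\begin{equation}\label{eq:shift}
S_ix=-L_i\sum_{k=1}^{n_i}\ip{\hat\xi_i^k}{x}\,\hat\xi_i^{k+1}.
\end{equation}
Then $\|S_i\|\le L_i$. For $k\le n_i$, \eqref{eq:geometry} gives $S_i\K_i^{k-1}\subseteq\K_i^k$ and $S_i^*\K_i^k\subseteq\K_i^k$. Since $S_i-S_i^*$ is skew,
\begin{equation}\label{eq:flux}
\ip{(S_i-S_i^*)u}{u-x_i^k}=\ip{(S_i-S_i^*)x_i^k}{u-x_i^k}=-L_i\|\xi_i^k\|\,\|\xi_i^{k+1}\|.
\end{equation}
Put $q_i=v_i-\mu_iu-(S_i-S_i^*)u$ and $q_i'=-(S_i-S_i^*)u$. Using \eqref{eq:flux} and $\ip{u}{u-x_i^k}=\|u-x_i^k\|^2$, we find
\[
\ip{q_i}{u-x_i^k}=-c_i^k\ge0,\qquad\ip{q_i'}{u-x_i^k}=L_i\|\xi_i^k\|\,\|\xi_i^{k+1}\|\ge0.
\]
Thus Lemma~\ref{lem:extension} applies to the chain $(\K_i^k)_k$ and the set $Z=\{(u,q_i),(u,q_i')\}$. Let $C_i$ be the operator it provides, and set
\[
A_i=C_i+\mu_iI-S_i^*,\qquad B_i=S_i.
\]
The operator $A_i+B_i-\mu_iI=C_i+S_i-S_i^*$ is maximally monotone, and $(A_i+B_i)(u)$ contains both $v_i$ and $\mu_iu$. The instance is admissible, as witnessed by the test pair $(u,\mathbf 0)$ in the monotone case and by $(u,\mathbf v)$ in the strongly monotone case.

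For $\rho>L_i-\mu_i$, the operator $D=(\rho+\mu_i)I-S_i^*$ is strongly monotone and leaves $\K_i^k$ invariant. Hence $(\rho I+A_i)^{-1}=(C_i+D)^{-1}$ also leaves $\K_i^k$ invariant. The family $(\K_e)$ thus satisfies \eqref{eq:closure}, so $\mathcal M_e\subseteq\K_e$. By \eqref{eq:sdpc}, the output $\hat x$ of any black-box method is orthogonal to $w$. Therefore $\E(\hat x)\ge\ip{w}{\hat x-u}=\vartheta(\Sc)$.
\end{proof}

\begin{remark}[Separately monotone operators]\label{rem:separate}
In the monotone case, consider the subclass used in \cite{mt,ttz}, where $A_i$ is maximally monotone and $B_i$ is monotone, and allow all $\rho>0$ in \eqref{eq:closure}. Part~(i) applies unchanged. For a lower bound, run the construction in part~(ii) with $L_i/2$ in place of $L_i$, and take $A_i=C_i$ and $B_i=S_i-S_i^*$. The minimax gap of the subclass thus lies between the values of \eqref{eq:sdp} for $(L_i/2)_i$ and for $(L_i)_i$. Halving $\mathbf v$ and $w$ shows that the first value is at least half of the second.
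\end{remark}

\begin{remark}[One agent]
In the monotone case, let $N=1$, let $n=n_1$ be odd, and suppose $M_1\ge L_1R$. Constraints \eqref{eq:sdpc} and \eqref{eq:sdpd} bound the objective by $L_1\|\xi^k\|\|\xi^{k+1}\|$ for each $k$, while $\sum_{k=1}^{n+1}\|\xi^k\|^2\le R^2$. Summing over odd $k$ gives $\vartheta\le L_1R^2/(n+1)$. Equality holds for orthogonal increments of equal length and $v_1=-L_1\xi^{n+1}$. So the minimax gap after $n$ sequential forward evaluations is exactly $L_1R^2/(n+1)$.
\end{remark}

\section{The lower bound for arbitrary randomised methods}\label{sec:random}
We now remove the span condition. A \emph{general method} is defined on $\mathbb R^m$ for every $m$ and makes at most $Q$ evaluations, where $Q$ is arbitrary but independent of $m$. At step $e=(i,k)$, it performs backward steps, whose results are available at once. It also selects points for $B_i$, whose values become available at step $(i,k+1)$ if that step exists. Each choice is a measurable function of a shared random seed and of the results already available at steps $f\preceq e$. Points selected before the first step ($k=0$) depend on the seed only. The output is a measurable function of the seed and of all results that became available.

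The proof below combines Lemma~\ref{lem:extension} with the device of flattening an instance near zero and rotating it at random \cite{ws}.

\begin{theorem}\label{thm:random}
Suppose $L_i>0$ for all $i$, and let $\kappa<\vartheta(\Sc)$. For every general method, there are admissible instances in $\mathbb R^m$ on which $\Pr(\E(\hat x)\ge\kappa)\to1$ as $m\to\infty$.
\end{theorem}

\begin{proof}
\emph{Step 1: strict feasibility.} List the steps as $e_1,\dots,e_s$ in an order extending $\preceq$. Let $u$ be the multiple of $(1,\delta,\dots,\delta^s)$ of norm $R/2$, let $x_{e_j}$ retain its first $j$ coordinates, and let $\mathbf v=\mathbf 0$ and $w=0$. For small $\delta>0$, the value $c_{e_j}$ is at most a positive multiple of $2\mu_i\delta-L_i<0$, so this point is feasible. Mixing a small amount of its Gram matrix into that of a maximiser gives a feasible point with
\[
-\ip{w}{u}>\kappa,\qquad\|u\|<R,\qquad\|v_i\|<M_i,\qquad c_e<0,\qquad\xi_i^k\ne0.
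\]
Define $\K_e$ and $S_i$ from this point as before. In the strongly monotone case, let $\mathcal P_i=\{(u,v_i)\}$. In the monotone case, take a unit vector $\nu$ orthogonal to all vectors so far and a small $\varepsilon>0$. Replace $v_i$ by $v_i-\varepsilon\nu$ and $w$ by the new sum, which preserves all of the above. Then let $u'=u+\varepsilon\nu$, so that $\|u'\|<R$, and $\mathcal P_i=\{(u,v_i),(u',0)\}$.

We claim that the set
\[
Z_i=\{(p,\ y-\mu_ip-(S_i-S_i^*)p)\mid(p,y)\in\mathcal P_i\}
\]
satisfies the hypotheses of Lemma~\ref{lem:extension} with strict inequalities. In the strongly monotone case, this is the inequality $c_i^k<0$. In the monotone case, $\ip{v_i}{u-u'}=\varepsilon^2>0$. Moreover, by \eqref{eq:flux}, the quantity in \eqref{eq:tail} at the combination with weights $(t,1-t)$ is
\[
-tc_i^k+(1-t)L_i\|\xi_i^k\|\,\|\xi_i^{k+1}\|-t(1-t)\varepsilon^2,
\]
which is positive on $[0,1]$ for small $\varepsilon$. This proves the claim. Small perturbations of $Z_i$ therefore also satisfy the hypotheses.

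\emph{Step 2: the operators.} Let $\K\subset\mathbb R^m$ be the span of all vectors introduced so far. Fix $i$, drop it from the notation, and put $\K^{n+1}=\K$. Let $E_l=\Pi_{\K^l}-\Pi_{\K^{l-1}}$. For $\tau>0$ and $0\le k\le n+1$, define the soft-thresholding operator
\[
\psi^k(x)=\sum_{l=1}^k\big(1-\tau/\|E_lx\|\big)_+E_lx,\qquad\psi=\psi^{n+1},
\]
where terms with $E_lx=0$ vanish. It is a proximity operator, so $\psi^k$ and $I-\psi^k$ are firmly nonexpansive. For $\eta>0$, let $a=1/\eta+2L$ and $\Lambda=a^2/(2\eta)$. To each $(p,y)\in\mathcal P$, associate the pair
\[
(\psi(p)-\eta q,\ q),\qquad\text{where}\quad q=y-(S-S^*)\psi(p)-\Lambda(p-\psi(p))-(\mu+\eta)p.
\]
Since $\|p-\psi(p)\|\le\tau\sqrt{n+1}$, these pairs are a small perturbation of $Z_i$ if first $\eta$ and then $\tau$ are chosen small. Apply Lemma~\ref{lem:extension} to them in the space $\K$ to obtain $C$, and let $Y=(I-J_{\eta C})/\eta$. Then $Y$ is monotone and $1/\eta$-Lipschitz continuous, it leaves $\K^1,\dots,\K^n$ invariant, and $Y(\psi(p))=q$. With $\mathbb B$ the closed ball of radius $R$, define
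\begin{gather*}
F^k=(Y+S-S^*)\psi^k+\Lambda(I-\psi^k)+(\mu+\eta)I,\\
A^k=F^k-S\psi^k+N_{\mathbb B},\qquad B^k=S\psi^k\Pi_{\mathbb B}.
\end{gather*}
For $x,x'\in\mathbb R^m$, write $r=(I-\psi^k)(x)-(I-\psi^k)(x')$. Since $Y+S-S^*$ is monotone and $a$-Lipschitz continuous,
\begin{align*}
\ip{F^k(x)-F^k(x')}{x-x'}&\ge-a\|x-x'\|\|r\|+\Lambda\|r\|^2+(\mu+\eta)\|x-x'\|^2\\
&\ge(\mu+\eta/2)\|x-x'\|^2.
\end{align*}
Hence $A^k+B^k-\mu I=F^k-\mu I+N_{\mathbb B}$ is maximally monotone, and $B^k$ is $L$-Lipschitz continuous. Also $F^{n+1}(p)=y$ for $(p,y)\in\mathcal P$. The operators $(A_i^{n_i+1},B_i^{n_i+1})$ therefore form an admissible instance, with $(u,\mathbf v)$ as a test pair.

This instance satisfies
\begin{equation}\label{eq:coercive}
\E(x)\ge r_0(\|x\|-R)\qquad\forall x\in\mathbb R^m,
\end{equation}
for some $r_0>0$ independent of $m$. In the strongly monotone case, take $r_0=1$. In the monotone case, the operators $F_i^{n_i+1}$ vanish at the interior point $u'$ of $\mathbb B$, and they are strongly monotone and Lipschitz continuous uniformly in $m$. Every vector of sufficiently small norm $r_0$ is therefore the sum of the dual components of a test pair, which gives \eqref{eq:coercive}.

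\emph{Step 3: random rotation.} Conjugate all operators by a uniformly random orthogonal matrix $U$. The conjugate of $A_i^k$ depends only on the restriction of $U$ to $\K_i^k$, and the conjugate of $B_i^k$ only on its restriction to $\K_i^{k+1}$. Consider the \emph{ideal run} in which queries made at step $(i,k)$ are answered using these conjugates. By induction along $\preceq$, everything available at step $e$ of this run is a function of the seed and of $U|_{\K_e}$.

To each query at step $e=(i,k)$, associate a point $z\in\mathbb B$: the result of a backward step, or the projection onto $\mathbb B$ of a point selected for $B_i$. This point is also a function of the seed and of $U|_{\K_e}$. Conditionally on these, for a unit vector $b\perp\K_e$, the vector $Ub$ is uniform on the unit sphere of $(U\K_e)^\perp$. Hence
\[
\mathbb E\ip{z}{Ub}^2\le R^2/(m-\dim\K).
\]
By Markov's inequality and a union bound, with probability tending to one, every such point satisfies $\|E_lU^\top z\|\le\tau$ for all $l>k$, and so $\psi(U^\top z)=\psi^k(U^\top z)$. On this event, every answer in the ideal run is correct for the rotated instance, and the ideal and actual runs coincide.

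The output $\hat x$ of the ideal run depends on $U$ only through its restriction to $\sum_e\K_e$, which is orthogonal to $w$. The same estimate gives $|\ip{Uw}{\hat x}|\le m^{-1/4}\|\hat x\|$ with probability tending to one. If $\|\hat x\|\le R+\kappa/r_0$, then $\E(\hat x)\ge\ip{Uw}{\hat x}-\ip{w}{u}\ge\kappa$ for large $m$. Otherwise $\E(\hat x)\ge\kappa$ by \eqref{eq:coercive}. Averaging over $U$ gives a fixed rotation with the required property for each large $m$.
\end{proof}

\section{Fixed graphs and network-independent step sizes}\label{sec:graph}
From now on, we consider the monotone case. Let $G$ be a connected undirected graph on $N\ge2$ nodes, with distance $d$ and diameter $\Delta$. The \emph{synchronous schedule} $\Sc_T$ has $n_i=T$ and
\[
(j,l)\preceq(i,k)\iff l+d(i,j)\le k.
\]
An iteration of the algorithm in \cite{mt} takes one round of this schedule. An iteration of the algorithm in \cite{ttz} takes two, since it transmits forward values before the backward step. Delivering an output to every agent takes at most $\Delta$ further rounds.

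\begin{definition}\label{def:sigma}
Points $\Phi_1,\dots,\Phi_N$ of a Hilbert space form a \emph{$G$-configuration} if there is a symmetric matrix $P(t)=(P_{ij}(t))$ of real polynomials such that $P(t)\succeq0$ for $t\in[-1,1]$ and
\[
\deg P_{ij}\le d(i,j),\qquad P_{ij}(1)=1,\qquad P_{ij}'(1)=\|\Phi_i-\Phi_j\|^2.
\]
We define $\sigma(G,M)=\max_\Phi\min_z\sum_iM_i\|\Phi_i-z\|$, where $\Phi$ ranges over all $G$-configurations.
\end{definition}

Since $P_{ii}\equiv1$, we have $|P_{ij}|\le1$ on $[-1,1]$, so the maximum exists by compactness. The Markov brothers' inequality gives $\|\Phi_i-\Phi_j\|\le d(i,j)$. Thus $\sigma$ measures how far a certain class of Lipschitz maps can spread the agents, in the spirit of the spread constant of \cite{abs}.

Consider Algorithm~\ref{alg:main} with $\lambda_e=1$, written as
\begin{equation}\label{eq:separated}
0\in A_i(x_i^k)+2B_i(x_i^{k-1})-B_i(x_i^{k-2})+2L_i(x_i^k-x_i^{k-1})+\sum_{f\preceq e}g_{ef}x_f,\qquad e=(i,k),
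\end{equation}
where $g_{ee}>0$. This is \eqref{eq:frb} with the local step size $\alpha_i=1/(2L_i)$ and an added coupling term. The diagonal part of the coupling is treated implicitly, so $\rho_e=2L_i+g_{ee}$.

\begin{theorem}\label{thm:graph}
Let $\sigma=\sigma(G,M)$ and $\bar L=\sum_iL_i$. For every $T\ge1$,
\begin{equation}\label{eq:twosided}
\frac{\sigma R+\bar LR^2}{T+2\Delta+R\max_i(L_i/M_i)}\ \le\ \vartheta(\Sc_T)\ \le\ \frac{\sigma R+\bar LR^2}{T}.
\end{equation}
Moreover, for every $\kappa>\sigma R$, there are coefficients $g_{ef}$ and $\pi_e$, independent of $L_1,\dots,L_N$, with which \eqref{eq:separated} gives $\E(\hat x)\le(\kappa+\bar LR^2)/T$ on all admissible instances.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Write $X_i=\sum_{k=1}^Tx_i^k$. We first show that \eqref{eq:sdpa}--\eqref{eq:sdpc} imply
\begin{equation}\label{eq:networkbound}
-\sum_i\ip{v_i}{X_i}\le\sigma R.
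\end{equation}
By \eqref{eq:geometry}, we may assume $u\ne0$. If $k-l>d(i,j)$, then $\xi_j^l\in\K_j^l\subseteq\K_i^{k-1}$, and so $\xi_j^l\perp\xi_i^k$. Let
\[
\phi_i(\omega)=\frac1{\|u\|}\sum_{k=1}^{T+1}\big(\xi_i^k\cos k\omega,\ \xi_i^k\sin k\omega\big)\in\Hs\times\Hs.
\]
Then $\ip{\phi_i(\omega)}{\phi_j(\omega)}=\|u\|^{-2}\sum_{k,l}\ip{\xi_i^k}{\xi_j^l}\cos((k-l)\omega)$, which equals $P_{ij}(\cos\omega)$ for a polynomial $P_{ij}$ of degree at most $d(i,j)$. The matrix $P$ is positive semidefinite on $[-1,1]$, and $P_{ij}(1)=1$ since $\sum_k\xi_i^k=u$. Expand the identity $2-2P_{ij}(\cos\omega)=\|\phi_i(\omega)-\phi_j(\omega)\|^2$ at $\omega=0$, using $\sum_kk\xi_i^k=(T+1)u-X_i$. This gives $P_{ij}'(1)=\|X_i-X_j\|^2/\|u\|^2$, so $(X_i/\|u\|)_i$ is a $G$-configuration. Hence $\sum_iM_i\|X_i-z\|\le\sigma R$ for some $z$ in the span of the $X_i$. By \eqref{eq:sdpc}, $\sum_i\ip{v_i}{z}=0$, and \eqref{eq:networkbound} follows.

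Now apply Lemma~\ref{lem:duality}, for small $\eta>0$, to
\[
\varphi=-\sum_i\ip{v_i}{X_i}-\eta\sum_e\ip{x_e}{x_e-u}+\eta^2\sum_e\|x_e\|^2
\]
with the constraints \eqref{eq:sdpb} and \eqref{eq:sdpc}. None of these data involve the $L_i$. As in the proof of Theorem~\ref{thm:main}(i), we obtain $\pi_e$ and $g_{ef}$, with $g_{ee}\ge\eta^2$, such that
\begin{equation}\label{eq:networkcertificate}
T\Big\langle w,\sum_e\pi_ex_e-u\Big\rangle\le\kappa+\sum_{i,k}\ip{v_i+y_i^k}{x_i^k-u},\qquad\text{where}\quad y_e=\sum_{f\preceq e}g_{ef}x_f,
\end{equation}
for all $(u,\mathbf v,w)\in\mathcal Q$ and all $(x_e)$. Here we used $w=\sum_iv_i$. Next, any vectors satisfy
\[
2\sum_{k=1}^T\ip{\xi_i^k}{x_i^k-u}=\sum_{k=1}^{T+1}\|\xi_i^k\|^2-\|u\|^2\ge\sum_{k=1}^T\|\xi_i^k\|\,\|\xi_i^{k+1}\|-\|u\|^2.
\]
Combining this with Lemma~\ref{lem:local}, in which $H_i^k=y_i^k+2L_i\xi_i^k$, shows that the iterates of \eqref{eq:separated} satisfy
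\begin{equation}\label{eq:agentbound}
\sum_{k=1}^T\ip{v_i+y_i^k}{x_i^k-u}\le L_iR^2
\end{equation}
for every test pair, whatever the coupling coefficients. Together, \eqref{eq:networkcertificate} and \eqref{eq:agentbound} prove the last assertion of the theorem. The upper bound in \eqref{eq:twosided} then follows from Theorem~\ref{thm:main}(ii).

\emph{Lower bound.} Let $P$ belong to a maximising configuration in Definition~\ref{def:sigma}. The matrix Fej\'er--Riesz theorem \cite{rosenblum} states that a positive semidefinite matrix trigonometric polynomial of degree at most $\Delta$ has the form $F(\zeta)^*F(\zeta)$, where $\zeta=\exp(\mathrm i\omega)$ and $F$ is a complex matrix polynomial of degree at most $\Delta$. Apply it to $P(\cos\omega)$, write the $i$th column of $F$ as $F_i(\zeta)=\sum_{r=0}^\Delta b_{i,r}\zeta^r$, and regard $\mathbb C^N$ as a real Euclidean space. Since $P_{ij}(1)=1$, all the $F_i(1)$ equal one unit vector $b$. Comparing Fourier coefficients gives
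\begin{equation}\label{eq:fourier}
\sum_r\|b_{i,r}\|^2=1,\qquad\sum_{r-r'=m}\ip{b_{i,r}}{b_{j,r'}}=0\quad\text{whenever }|m|>d(i,j).
\end{equation}

Let $\Psi_i=F_i'(1)=\sum_rrb_{i,r}$. Since $\|F_i\|=1$ on the unit circle, Bernstein's inequality gives $\|\Psi_i\|\le\Delta$. Expanding $\|F_i(\zeta)-F_j(\zeta)\|^2=2-2P_{ij}(\cos\omega)$ at $\omega=0$ gives $\|\Psi_i-\Psi_j\|^2=P_{ij}'(1)$. Differentiating $F_i(\zeta)^*F_j(\zeta)=P_{ij}(\cos\omega)$ at $\omega=0$ gives $\Psi_i-\Psi_j\perp b$. The minimum of $\sum_iM_i\|\Psi_i-z\|$ over the affine hull of the $\Psi_i$ thus equals $\sigma$, and its optimality condition provides vectors $\gamma_i$ with
\[
\gamma_i\perp b,\qquad\|\gamma_i\|\le M_i,\qquad\sum_i\gamma_i=0,\qquad\sum_i\ip{\gamma_i}{\Psi_i}=\sigma.
\]

Put $\Theta=\Delta+R\max_i(L_i/M_i)\ge1$, $s=(T+\Delta+\Theta)^{-1/2}$ and $a_i=\ip{\gamma_i}{\Psi_i}+L_iR$, so that $|a_i|\le M_i\Theta$. In $(\mathbb C^N)^{T+\Delta}\times\mathbb R$, define
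\begin{gather*}
u=sR\big(b,\dots,b,\sqrt\Theta\big),\qquad v_i=s\big(\gamma_i,\dots,\gamma_i,-a_i/\sqrt\Theta\big),\qquad w=\sum_iv_i,\\
x_i^k=sR\Big(\Big(\sum_{r\le k+\Delta-p}b_{i,r}\Big)_{p=1}^{T+\Delta},\ 0\Big).
\end{gather*}
Then $\|u\|=R$ and $\|v_i\|\le M_i$, which is \eqref{eq:sdpa}. Only the last coordinate of $w$ is nonzero, which gives \eqref{eq:sdpc}. Counting the positions $p$ with $k+\Delta-r<p\le l+\Delta-r'$, we find
\[
\ip{u-x_i^k}{x_j^l}=s^2R^2\sum_{r,r'}(l-k+r-r')_+\ip{b_{i,r}}{b_{j,r'}}.
\]
If $(j,l)\preceq(i,k)$, only differences $r-r'>d(i,j)$ contribute, so the sum vanishes by \eqref{eq:fourier}. This is \eqref{eq:sdpb}.

For $2\le k\le T$, \eqref{eq:fourier} gives $\|\xi_i^k\|=sR$. The first block of $\xi_i^1$ is $sRb$, and the last coordinate of $\xi_i^{T+1}$ is $sR\sqrt\Theta$, so these two increments have norm at least $sR$. Since $\gamma_i\perp b$,
\[
\ip{v_i}{x_i^k-u}=s^2R\Big(\sum_r(k+\Delta-r)\ip{\gamma_i}{b_{i,r}}+a_i\Big)=L_is^2R^2,
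\]
which proves \eqref{eq:sdpd}. The objective value is $s^2R\sum_ia_i=s^2(\sigma R+\bar LR^2)$, as required.
\end{proof}

The proof uses only that $d$ is an integer-valued metric, so it also covers links with different integer delays. We next compare $\sigma$ with familiar graph parameters. By a mixing matrix, we mean a symmetric $W\preceq I$ with $\ker(I-W)=\mathbb R\mathbf 1$ and $W_{ij}=0$ whenever $d(i,j)>1$. Let $\chi(W)=\lambda_{\max}/\lambda_2$ be the ratio of the largest to the smallest positive eigenvalue of $I-W$.

\begin{prop}\label{prop:sigma}
The constant $\sigma=\sigma(G,M)$ has the following properties.
\begin{enumerate}[(i)]
\item For every node $o$, we have $\sigma\le\sum_iM_id(i,o)$. Equality holds if each component of $G-o$ carries at most half of the total weight $\sum_iM_i$. Every tree has such a node.
\item For every mixing matrix $W$, we have $\sigma\le\frac12\big(\chi(W)N\sum_iM_i^2\big)^{1/2}$.
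\end{enumerate}
\end{prop}

\begin{proof}
(i) For the inequality, take $z=\Phi_o$. For equality, let $m_1\ge m_2\ge\cdots$ be the weights of the components of $G-o$. By the polygon inequality, there are unit vectors $\nu_1,\nu_2,\dots$ in $\mathbb R^2$ with
\[
\Big\|\sum_lm_l\nu_l\Big\|=\max\Big\{0,\ 2m_1-\sum_lm_l\Big\}\le M_o.
\]
Let $d_i=d(i,o)$, and let $\nu(i)$ be the vector assigned to the component of $i$, with $\nu(o)$ arbitrary. Define $P(\cos\omega)$ as the Gram matrix of the vectors $(\cos d_i\omega,\ \nu(i)\sin d_i\omega)$. Then $P_{ij}$ has degree $|d_i-d_j|\le d(i,j)$ if $i$ and $j$ lie in one component, and degree at most $d_i+d_j=d(i,j)$ otherwise. Expanding at $\omega=0$ shows that $\Phi_i=d_i\nu(i)$ is a $G$-configuration. The displayed inequality is the optimality condition for $z=0$, so $\sigma\ge\sum_iM_id_i$. In a tree, any node minimising $\sum_iM_id(i,o)$ has the required property, since moving towards a component with more than half of the weight would reduce this sum.

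(ii) The function $f(t)=\operatorname{tr}((I-W)P(t))$ is affine, with $f(1)=0$ and $f(-1)\le\lambda_{\max}N$. If $\bar\Phi$ is the mean of the $\Phi_i$, then
\[
f(-1)=-2f'(1)=4\sum_{i,j}(I-W)_{ij}\ip{\Phi_i}{\Phi_j}\ge4\lambda_2\sum_i\|\Phi_i-\bar\Phi\|^2.
\]
Take $z=\bar\Phi$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{remark}
Up to a constant factor, the bound in (ii) is the network dependence obtained in \cite{scaman}. Neither bound in Proposition~\ref{prop:sigma} has the correct order on all graphs, even when every $M_i=1$.

For the barbell graph, in which two cliques of size $N/2$ are joined by an edge $(i,j)$, part~(i) gives $\sigma=3N/2-2$. For any mixing matrix, testing with the vector equal to $\pm1$ on the two cliques gives $\lambda_2N\le4|W_{ij}|\le2\lambda_{\max}$. The bound in (ii) is therefore at least $N^{3/2}/\sqrt8$.

For the hypercube $\{0,1\}^m$, the matrix $P_{ij}(t)=t^{d(i,j)}$ is a Kronecker power of a positive semidefinite matrix, so the vertices themselves form a $G$-configuration. Together with (ii) for the graph Laplacian, which has $\chi=m$, this gives $\sigma=N\sqrt m/2$. The bound in (i) is $Nm/2$.
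\end{remark}

\section{A memory-efficient optimal algorithm for trees}\label{sec:tree}
In general, the coefficients of Algorithm~\ref{alg:main} depend on the whole schedule, and agents must store and relay past iterates. When equality holds in Proposition~\ref{prop:sigma}(i), neither the horizon nor this history is needed. The following instance of \eqref{eq:separated} uses the edge update of the primal-dual method of multipliers \cite{pdmm}, and sends one vector in each direction along each tree edge per round.

\begin{algo}[Closed-form variant]\label{alg:tree}
Choose a node $o$ and a shortest-path spanning tree rooted at $o$. For each tree edge $(i,j)$, let $\beta_{ij}=\beta_{ji}=R^{-1}\sum_lM_l$, where $l$ ranges over the nodes that this edge separates from $o$. Set $\rho_i=2L_i+\sum_j\beta_{ij}$, where $j$ ranges over the tree neighbours of $i$, and set $x_i^{-1}=x_i^0=z_{ij}^0=0$. For $k\ge1$, agent $i$ computes
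\[
\left\{\begin{aligned}
x_i^k&=J_{A_i/\rho_i}\Big(\rho_i^{-1}\Big(2L_ix_i^{k-1}-2B_i(x_i^{k-1})+B_i(x_i^{k-2})+\sum_j\beta_{ij}z_{ji}^{k-1}\Big)\Big),\\
z_{ij}^k&=2x_i^k-z_{ji}^{k-1},
\end{aligned}\right.
\]
and sends $z_{ij}^k$ to agent $j$. After $T$ rounds, agent $o$ outputs $\hat x=T^{-1}\sum_{k=1}^Tx_o^k$.
\end{algo}

\begin{theorem}\label{thm:tree}
For every admissible instance and every $T\ge1$, Algorithm~\ref{alg:tree} satisfies
\[
\E(\hat x)\le\frac{R\sum_iM_id(i,o)+R^2\sum_iL_i}{T}.
\]
If each component of $G-o$ carries at most half of the total weight, the ratio of this bound to the minimax error $\vartheta(\Sc_T)$ tends to one as $T\to\infty$.
\end{theorem}

\begin{proof}
The algorithm is \eqref{eq:separated} with coupling term $y_i^k=\sum_j\beta_{ij}(x_i^k-z_{ji}^{k-1})$. Fix a test pair and write $X_i=\sum_{k=1}^Tx_i^k$. The edge update gives
\[
4\ip{x_i^k-z_{ji}^{k-1}}{x_i^k-u}=\|z_{ij}^k-u\|^2-\|z_{ji}^{k-1}-u\|^2,\qquad z_{ij}^T-z_{ji}^T=2(X_i-X_j).
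\]
Summing $\ip{x_i^k-z_{ji}^{k-1}}{x_i^k-u}$ over $k$ and over both ends of an edge therefore yields
\[
\tfrac14\big(\|z_{ij}^T-u\|^2+\|z_{ji}^T-u\|^2-2\|u\|^2\big)\ge\tfrac12\big(\|X_i-X_j\|^2-R^2\big)\ge R\|X_i-X_j\|-R^2.
\]
Multiply by $\beta_{ij}$, sum over the edges, and apply the triangle inequality along the paths to $o$. This gives
\[
\sum_{i,k}\ip{y_i^k}{x_i^k-u}\ge\sum_iM_i\|X_i-X_o\|-R\sum_iM_id(i,o).
\]
Using \eqref{eq:agentbound}, we conclude that
\[
T\Big\langle\sum_iv_i,\hat x-u\Big\rangle\le\sum_{i,k}\ip{v_i}{x_i^k-u}+\sum_iM_i\|X_i-X_o\|\le R\sum_iM_id(i,o)+R^2\sum_iL_i.
\]
The second assertion follows from Proposition~\ref{prop:sigma}(i) and \eqref{eq:twosided}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The minimax error of the decentralised inclusion \eqref{eq:problem} on any schedule is the value of the semidefinite programme \eqref{eq:sdp}, and forward-reflected-backward iterations with fixed coefficients come arbitrarily close to it. On a fixed graph, the leading constant of the minimax gap is the sum of a network term and $R^2\sum_iL_i$. In this sense, nothing is lost by treating each Lipschitz constant locally, as proposed in \cite{ttz}.

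Three questions remain. The first is to close the factor of two in Remark~\ref{rem:separate} for separately monotone operators. The second is to determine the optimal constant on a general graph when each message is limited to one vector. The third is to quantify what is lost when a time-varying schedule is not known in advance.

\end{document}
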